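# Conditionally Tight Limits on Extending the k-Consensus Clustering PTAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PTAS of Coleman and Wirth for $k$-Consensus Clustering rests on two facts. The triangle inequality lets a solution to MIN-$k$-UNCUT be rebalanced to exact cluster sizes. Since the two costs of an edge sum to one, exact sizes then give a good consensus. For fixed $k$, we determine what is lost when either condition is weakened.

First, suppose only that $\delta(u,w)\le\alpha\delta(u,v)+\beta\delta(v,w)$, for constants $1\le\alpha\le\beta$. For $k\ge3$, MIN-$k$-UNCUT with prescribed sizes then has approximation threshold exactly $\alpha$, provided that Densest Subgraph with perfect completeness has no constant-factor approximation. A PTAS survives if $k=2$, or if each size may be missed by $\epsilon n$.

Second, keep the metric, but allow arbitrary costs for cutting edges. The threshold is then exactly $k$, provided that Balanced Separator has no constant-factor pseudo-approximation. This lower bound holds for the consensus of just two clusterings, with unequal penalties for merging and splitting. The algorithms are deterministic and unconditional.

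## 1 Introduction

This paper gives two lower bounds on extensions of the Coleman–Wirth approximation scheme [9], each with a matching algorithm. We have three reasons for studying these extensions.

**Application** Dissimilarities are often metric only up to a factor, because they have been rounded, measured with relative error, or computed by elastic matching [11]. Also, a user may not regard merging two items and separating them as equally serious mistakes. Binder's loss [6], standard in Bayesian clustering, gives these mistakes different prices.

**Answering a theoretical question** Coleman and Wirth observe that bounding the number of clusters tends to bring a PTAS, and they expect their rebalancing step to be useful in other size-constrained problems. We find a boundary for each expectation.

Under the assumptions of Section 2.3, exact sizes rule out a PTAS as soon as $k\ge3$ and the triangle inequality may fail by a factor of, say, $1.001$. The same distances admit a PTAS when the sizes are free. Likewise, the triangle inequality and a bound on the number of clusters do not by themselves give a PTAS for Correlation Clustering. They give a factor of $k$.

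**Theoretical techniques** The first construction uses two large clusters to force a choice upon a small one. The second turns one moderately balanced cut into a partition with $k$ nearly equal parts, and encodes it in two clusterings. Both matching algorithms come from one lemma, which covers all $k$-clusterings by polynomially many polytopes on which the uncut cost is controlled.

## 2 Background

**2.1 Problem definitions** Let $V$ be a set of $n$ items. A $k$-clustering $\mathcal C=(C_1,\dots,C_k)$ is a partition of $V$ whose parts may be empty. Write $E_c(\mathcal C)$ for the unordered pairs that it cuts, and $E_u(\mathcal C)$ for the others. All input numbers and constants are rational.

A distance $\delta$ is symmetric and nonnegative, with $\delta(v,v)=0$. Distinct items may be at distance zero. For $1\le\alpha\le\beta$, we call $\delta$ an *$(\alpha,\beta)$-metric* (compare [5]) if

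$$\delta(u,w)\le\alpha\,\delta(u,v)+\beta\,\delta(v,w)\qquad\text{for all }u,v,w. \tag{2.1}$$

Metrics have $\alpha=\beta=1$, and the usual relaxed triangle inequality has $\alpha=\beta$. The MIN-$k$-UNCUT objective is

$$\mathrm{UNCUT}(\mathcal C)=\sum_{e\in E_u(\mathcal C)}\delta(e).$$

In the *sized* problem, the input also prescribes $|C_1|,\dots,|C_k|$.

In $k$-Consensus Clustering under *Binder's loss*, we are given some clusterings of $V$ and prices $a,b>0$. Against each input, the output pays $a$ for every pair that only the output co-clusters, and $b$ for every pair that only the output separates. Let $\delta(e)$ be the fraction of inputs that separate $e$. This is a metric, and the average loss is

$$a\sum_{E_u}\delta(e)+b\sum_{E_c}(1-\delta(e))=(a+b)\,\mathrm{UNCUT}(\mathcal C)+b\Big(|E_c|-\sum_e\delta(e)\Big). \tag{2.2}$$

The case $a=b$ is the Mirkin objective, and (2.2) is then the identity behind [9]. More generally, for a metric $\delta$ and arbitrary weights $w\ge0$, we may minimize

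$$\mathrm{UNCUT}(\mathcal C)+\sum_{e\in E_c(\mathcal C)}w(e). \tag{2.3}$$

In the terminology of Ailon *et al.* [2], this is Correlation Clustering with the triangle inequality but without the probability constraints.

**2.2 Our results** Throughout, $k,\alpha,\beta$ and $\epsilon,\gamma\in(0,1)$ are fixed. When an algorithm may miss the prescribed sizes, we compare it with the optimum that meets them exactly. Hypotheses DS and BS are defined in Section 2.3.

**THEOREM 1.** *Assume DS, and let $k\ge3$ and $\alpha>1$. No polynomial-time algorithm approximates sized MIN-$k$-UNCUT on $(\alpha,\beta)$-metrics within $\alpha-\epsilon$. This holds even if all distances lie in $\{0,1,\alpha\}$ and each size may be missed by $n^{1-\gamma}$.*

**THEOREM 2.** *Sized MIN-$k$-UNCUT on $(\alpha,\beta)$-metrics has a deterministic polynomial-time $(\alpha+\epsilon)$-approximation. The factor improves to $1+\epsilon$ in each of these cases:*

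1. *$k=2$;*
2. *each size may be missed by $\epsilon n$, or the sizes are free;*
3. *an extra factor of $n^{O(\log n)}$ is allowed in the running time.*

So the larger coefficient $\beta$ affects only the running time. Convexity gives

$$(x+y)^p\le(1+\epsilon)^{p-1}x^p+(1+1/\epsilon)^{p-1}y^p\qquad(p\ge1).$$

Hence Theorem 2 yields a PTAS with exact sizes for every fixed power $p\ge1$ of a metric.

**THEOREM 3.** *Assume BS, and let $k\ge2$. No polynomial-time algorithm approximates $k$-Consensus Clustering under Binder's loss within $k-\epsilon$. This holds even with two input clusterings (each allowed many clusters) and $b/a\le n^\gamma$.*

**THEOREM 4.** *For every metric $\delta$ and all $w\ge0$, objective (2.3) has a deterministic polynomial-time $(k+\epsilon)$-approximation over $k$-clusterings. Objective (2.2) has a deterministic PTAS if $b/a$ is bounded above by a constant.*

**2.3 Hardness assumptions** The reductions are unconditional and deterministic. The hypotheses say that their source problems are hard.

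**Hypothesis DS.** *For every $\eta>0$, no polynomial-time algorithm, given a graph $G$ and an integer $t\le|V(G)|$, distinguishes the following cases.*

- Yes: $G$ has a $t$-clique.
- No: every $t$ vertices span at most $\eta\binom t2$ edges.

Alon *et al.* [3] derive DS from the hardness of Planted Clique. Manurangsi [21] derived it from the Exponential Time Hypothesis. A later version of his result needs only a weaker assumption on satisfiability; see [22, Section 5].

Given a probability distribution $\mu$ on the vertices of a graph, call a cut *$\eta$-balanced* if both sides have measure at least $\eta$.

**Hypothesis BS.** *There is an $\eta>0$ such that, for all $\zeta,c>0$, no polynomial-time algorithm, given $\mu$ and a graph with nonnegative edge weights, distinguishes the following cases.*

- Yes: some $\eta$-balanced cut has weight at most $1$.
- No: every $\zeta$-balanced cut has weight more than $c$.

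If P $\ne$ NP, the Small-Set Expansion Hypothesis implies BS with $\eta=1/2$ [24, Theorem 3.5; see also Remark 3.4].

We allow an arbitrary $\eta$ because of a recent preprint [23] on the NP-hardness of approximating Uniform Sparsest Cut within every constant. Bonnet [8, Lemma 3] observes that its Yes instances have a cheap cut of balance $1/40000$. This offers a route to BS from P $\ne$ NP alone, although nothing below relies on it.

**2.4 Prior work** Table 1 places our results in context. Indyk [17] and Fernandez de la Vega *et al.* [13] gave PTASes for metric MIN-$k$-UNCUT with free sizes, for $k=2$ and for fixed $k$ respectively. The latter paper also treats squared Euclidean distances. Karthik *et al.* [19] recently reduced the metric running time to $n^{1+o(1)}$.

For prescribed sizes, Guttmann-Beck and Hassin [16] gave a 2-approximation, and [12] gives a PTAS for metric Minimum Bisection. Coleman and Wirth [9] showed that a matching restores exact sizes at a loss of $1+O(\epsilon)$ in uncut cost.

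The other PTASes for $k$-Correlation Clustering and $k$-Consensus Clustering [14, 7, 18] use the probability constraints rather than the triangle inequality. So Theorem 1 limits rebalancing, and not the Mirkin problem itself.

With general weights and $k\ge3$, no finite factor is possible unless P = NP [14]. The closest work on (2.3) concerns LambdaCC, in which all negative edges have one weight. Veldt *et al.* [25] connect it with Sparsest Cut, and our second reduction builds on that connection. Gleich *et al.* [15] give an $O(\sqrt{\log n})$-approximation for its two-cluster version.

*Table 1: Approximability for fixed $k$. Entries marked (∗) are proved here. The threshold $\alpha>1$ assumes DS, and the threshold $k$ assumes BS.*

| Problem | $k=2$ | $k\ge3$ |
|---|---|---|
| UNCUT, metric, free sizes | PTAS [17] | PTAS [13, 19] |
| UNCUT, $(\alpha,\beta)$-metric, free sizes | PTAS (∗) | PTAS (∗) |
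| UNCUT, $(\alpha,\beta)$-metric, exact sizes | PTAS (∗) | threshold $\alpha$ (∗) |
| Consensus, Mirkin objective | PTAS [9, 7, 18] | PTAS [9, 7, 18] |
| Consensus under Binder's loss, and (2.3) | threshold $2$ (∗) | threshold $k$ (∗) |

**2.5 Outline of paper** Section 3 explains the ideas. Section 4 specifies the constructions and algorithms, and Section 5 analyses them. The covering lemma is proved in the Appendix.

## 3 Proof Techniques

**3.1 Exact sizes** Rebalancing treats the points of a large, tight cluster as interchangeable. Under (2.1), two points at distance zero are interchangeable only up to a factor of $\alpha$. We take two large groups of coincident points, and choose sizes that force a few points from each group into one small cluster. Selecting those points is a Densest Subgraph problem.

The matching algorithm shows that tight groups are the only obstacle. At the scale of a cluster of size $t$, all but $O(t)$ items lie very near the representative of a much larger cluster. We treat those items as interchangeable, losing $\alpha$, and handle the others by sampling.

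Representatives come from [17, 13, 9]. Linearizing a quadratic objective by an enumerated sample is due to Arora *et al.* [4], and distance-biased sampling appears in [12].

**3.2 Arbitrary cut costs** On a uniform metric, $k$ equal clusters cost about $1/k$ as much as one cluster. If cheap balanced cuts exist but cannot be found, an algorithm must leave almost everything together. This explains the factor $k$.

For the algorithm, we use the labelling relaxation of Kleinberg and Tardos [20]. Protecting the cut edges requires correlated rounding, which could greatly increase the uncut cost. We first sharpen each item's distribution over clusters, and this limits the increase to a factor of $k$.

## 4 The Constructions and Algorithms

**4.1 The instance for Theorem 1** Fix $\eta<\epsilon/(7\alpha)$, and let $(G,t)$ be an instance of the problem in DS. We may assume $t\ge1/\eta$, since otherwise exhaustive search is polynomial. Add isolated vertices until $G$ has $L\ge2k\alpha t^2+2t+3$ vertices. This preserves both cases. Take a polynomially bounded integer $s$ with $s^\gamma\ge k^2L$.

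There are $k-1$ *groups* of items. Groups $A$ and $B$ each contain $s$ copies of every vertex of $G$. Each of the other $k-3$ groups contains $s(L-t)$ items. The distances are:

- $0$ within a group;
- $1$ between a copy of $u$ in $A$ and a copy of $v$ in $B$, if $u=v$ or $uv$ is an edge;
- $\alpha$ otherwise.

We prescribe $k-1$ *large* clusters of size $s(L-t)$, and one *small* cluster of size $2st$.

**4.2 The instance for Theorem 3** Take $\eta$ from BS and a small constant $\theta>0$. Choose $r$ with $(1-\eta)^r\le\theta$, and put $\zeta=\theta/(kr)$ and $c=2r/\theta^2$. Let $(G,w,\mu)$ be an instance with these parameters. We may assume that each vertex has measure at most $1-\eta$, as otherwise it is not a Yes instance.

**Step One.** Form the Cartesian power $H$ on $V(G)^r$, with product measure $p$. If $x,x'$ differ only in coordinate $l$, set

$$w_H(x,x')=w(x_l,x'_l)\prod_{j\ne l}\mu(x_j).$$

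Other pairs have weight zero. Put $\omega=\min\{1,(\theta/r)w_H\}$. For a $k$-clustering $\mathcal T$ of $H$, define

$$\Psi(\mathcal T)=\sum_i p(T_i)^2+\sum_{e\in E_c(\mathcal T)}\omega(e).$$

**Step Two.** Let $h=|V(H)|\ge2$, $L=\lceil h^2/\theta\rceil$ and $M=\lceil 2h(hL+1)/\theta\rceil$. Replace each vertex $x$ by a *block* $B_x$ of $hL+\lceil Mp(x)\rceil$ items.

For each edge $e=xx'$, form $\lfloor L\omega(e)\rfloor$ *links*, each a pair of items with one in $B_x$ and one in $B_{x'}$. A block meets fewer than $hL$ links, so we can choose the links to be disjoint.

The first input clustering consists of the blocks. The second consists of the links, with all other items as singletons. With $n$ the number of items, set $a=1$ and $b=n^2/L$. Bonizzoni *et al.* [7] use a similar encoding, with three inputs, to prove NP-hardness of the exact problem.

**4.3 The algorithms** A *fractional clustering* is an array $y\in[0,1]^{V\times[k]}$ with $\sum_i y_{vi}=1$ for every $v$. Its *sizes* are the sums $\sum_v y_{vi}$. Define

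$$Q(y)=\frac12\sum_i\sum_{u,v}\delta(u,v)\,y_{ui}y_{vi},$$

which equals UNCUT on integral $y$.

**LEMMA 1 (Covering).** *Given an $(\alpha,\beta)$-metric, one can list in deterministic polynomial time a family of polytopes of fractional clusterings, each described by a polynomial-size linear system. Every $k$-clustering $\mathcal C$ belongs to a listed polytope $P$ such that, for all $y\in P$:*

*(i) $y$ has the sizes of $\mathcal C$, and $Q(y)\le(\alpha+\epsilon)\mathrm{UNCUT}(\mathcal C)$;*

*(ii) from $y$ and the data defining $P$, one can compute a fractional clustering $y'$, with integer sizes within $\epsilon n$ of those of $\mathcal C$, such that $Q(y')\le(1+\epsilon)\mathrm{UNCUT}(\mathcal C)$.*

*If $k=2$, or if an extra factor $n^{O(\log n)}$ in time is allowed, there is a list satisfying (i) with $1+\epsilon$ in place of $\alpha+\epsilon$.*

**Prescribed sizes.** Take any $y$ from each nonempty polytope, and replace it by $y'$ if the sizes may be missed. Round it with Lemma 5 below. Return the cheapest result whose sizes are admissible.

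**Arbitrary cut costs.** For distributions $y_u,y_v$ on $[k]$, let $\mathrm{TV}(y_u,y_v)=\sum_i(y_{ui}-y_{vi})_+$. Do the following for each nonempty polytope, and return the best result.

1. Minimize $\sum_{\{u,v\}}w(u,v)\,\mathrm{TV}(y_u,y_v)$ over the polytope. This is a linear program.
2. Put $z_{vi}=(2y_{vi}-\lambda_v)_+$, where $\lambda_v$ is chosen so that $\sum_i z_{vi}=1$.
3. Order the labels uniformly at random, and choose one uniform $\tau\in[0,1)$. For each $v$, divide $[0,1)$ into intervals of lengths $z_{vi}$ in that order. Give $v$ the label of the interval containing $\tau$.

Step 3 has at most $k!\,nk$ outcomes, so we can try them all.

## 5 Analysis

### 5.1 The lower bound for prescribed sizes

The distances of Section 4.1 satisfy (2.1). Indeed, if $\delta(u,w)>0$, then $u$ and $w$ lie in different groups. So one of $\delta(u,v),\delta(v,w)$ is at least $1$, and the right side of (2.1) is at least $\alpha$.

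Also $n\le kLs$, which gives $n^{1-\gamma}\le kLs^{1-\gamma}\le s/k$.

**LEMMA 2.** *In the Yes case, some clustering with the prescribed sizes costs $s^2t^2$. In the No case, every clustering that misses each size by at most $s/k$ costs at least $\alpha(1-7\eta)s^2t^2$.*

*Proof.* In the Yes case, put all copies of the clique in the small cluster. What remains of each group is a large cluster of cost zero.

For the No case, give each item mass $1/s$ and divide all costs by $s^2$. We may assume that the cost is less than $\alpha t^2$.

Consider a large cluster. Its mass $W$ is at least $L-t-1\ge2k\alpha t^2$. Let $W_g$ be its mass in group $g$, and write $\max_g W_g=W-z$. Items from different groups are at distance at least $1$, so the cluster costs at least

$$\tfrac12\Big(W^2-\sum_g W_g^2\Big)\ge\tfrac12Wz.$$

Hence $z\le1/k$. Each large cluster therefore takes mass at least $L-t-1>L/2$ from its main group. It follows that the $k-1$ large clusters have distinct main groups.

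Group $A$ has mass at most $L-t+1/k$ in its own large cluster, and at most $1/k$ in each other large cluster. So it has mass at least $t-1$ in the small cluster, and the same holds for $B$.

Choose $x,x'\in[0,1]^{V(G)}$, each with sum $t-1$, that are dominated by the small cluster's masses in $A$ and $B$ respectively. Let $E$ be the adjacency matrix of $G$ plus the identity. The small cluster costs at least

$$\alpha(t-1)^2-(\alpha-1)\,x^{\mathsf T}Ex'.$$

Over vectors in $[0,1]^{V(G)}$ with sum $t-1$, this bilinear form is maximized at 0/1 vectors. So it is at most $\mathbf 1_S^{\mathsf T}E\mathbf 1_T$ for some $t$-sets $S,T$. By averaging over its $t$-subsets, $S\cup T$ has edge density at most $\eta$. Thus

$$x^{\mathsf T}Ex'\le t+2\eta\binom{2t}2\le5\eta t^2.$$

Since $(t-1)^2\ge(1-2\eta)t^2$, the bound follows. ∎

*Proof of Theorem 1.* The instance has polynomial size, and $\alpha(1-7\eta)>\alpha-\epsilon$. By Lemma 2, the cost returned by an $(\alpha-\epsilon)$-approximation distinguishes the two cases of DS. ∎

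**REMARK 1.** The same construction gives an unconditional query bound. Take $s=t=1$ and $L\ge\alpha+3$, with all distances between groups equal to $\alpha$, except for one random pair in $A\times B$ at distance $1$. The optimum is $1$. A large cluster meeting two groups costs at least $L-2\ge\alpha$, so a clustering with exact sizes and cost below $\alpha$ has the hidden pair as its small cluster. Beating $\alpha$ with constant probability therefore takes $\Omega(n^2)$ distance queries.

### 5.2 The lower bound for two input clusterings

**LEMMA 3.** *In the Yes case, $\min\Psi\le1/k+2\theta$. In the No case, $\min\Psi\ge1-2\theta$.*

*Proof.* In the Yes case, apply the balanced cut in every coordinate. This divides $H$ into $2^r$ cells, each of measure at most $(1-\eta)^r\le\theta$. The $w_H$-weight between cells is at most $r$.

Assign the cells in turn to the currently lightest of $k$ clusters. Each cluster ends with measure at most $1/k+\theta$, so $\sum_i p(T_i)^2\le1/k+\theta$. The cut has $\omega$-weight at most $\theta$.

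In the No case, every $S\subseteq V(G)$ satisfies

$$\mu(S)(1-\mu(S))\le\zeta+w(S,\bar S)/c, \tag{5.1}$$

because either one side has measure below $\zeta$ or the cut weighs more than $c$.

The Efron–Stein inequality [10] states that $\operatorname{Var}f\le\sum_l\mathbb E\operatorname{Var}_l f$ on a product space, where $\operatorname{Var}_l$ is the variance over coordinate $l$ with the others fixed. Apply it to the indicator of $T_i$, and use (5.1) on each line:

$$p(T_i)(1-p(T_i))\le r\zeta+w_H(T_i,\bar T_i)/c.$$

If the cut of $\mathcal T$ has $\omega$-weight at least $1$, we are done. Otherwise no cut edge was capped at $1$, so the cut has $w_H$-weight below $r/\theta$. Summing over $i$ gives

$$1-\sum_i p(T_i)^2\le kr\zeta+\frac{2r}{\theta c}=2\theta.\qquad∎$$

Write $\mathrm{loss}(\mathcal C)$ for the sum of the losses against the two inputs.

**LEMMA 4.** *A clustering that splits a block has loss at least $n^2$. Any other $k$-clustering $\mathcal C$ corresponds to a $k$-clustering $\mathcal T$ of $H$, and*

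$$\Psi(\mathcal T)-5\theta\le\mathrm{loss}(\mathcal C)/n^2\le\Psi(\mathcal T)+2\theta.$$

*Proof.* Splitting a block costs at least $b(hL-1)\ge n^2$. Suppose that no block is split.

Let $q(x)=|B_x|/n$. We have $M\le n\le M+h(hL+1)$ and $q(x)\ge p(x)M/n$. Therefore

$$\sum_x|p(x)-q(x)|\le2(1-M/n)\le\theta.$$

Since $p(x)\le\theta$, we get $q(x)\le2\theta$. Also, $\sum_i q(T_i)^2$ and $\sum_i p(T_i)^2$ differ by at most $2\theta$.

The splitting penalties total $b\sum_{e\in E_c(\mathcal T)}\lfloor L\omega(e)\rfloor$. After division by $n^2$, this is the $\omega$-weight of the cut, less an amount between $0$ and $h^2/L\le\theta$.

The merging penalties total

$$\sum_i|C_i|(|C_i|-1)-\sum_x\binom{|B_x|}2-\#\{\text{uncut links}\}.$$

There are at most $n/2$ links. So this falls short of $n^2\sum_i q(T_i)^2$ by a nonnegative amount that is at most

$$n+\tfrac12\sum_x|B_x|^2\le\sum_x|B_x|^2\le2\theta n^2.$$

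Adding the three estimates proves the lemma. ∎

*Proof of Theorem 3.* By Lemmas 3 and 4, the optimal loss is at most $(1/k+4\theta)n^2$ in the Yes case, and at least $(1-7\theta)n^2$ in the No case. For small $\theta$ the ratio exceeds $k-\epsilon$. The construction is polynomial because $r$ is constant.

To make $b/a$ small relative to the number of items, replace each item by $s$ twins that are co-clustered in both inputs. Keep $a$ and $b$ unchanged.

Suppose that twins $u,u'$ lie in different output clusters. Consider moving $u$ to the cluster of $u'$, and alternatively moving $u'$ to the cluster of $u$. On pairs involving a third item, the two changes in loss sum to zero. On the pair $uu'$, both changes are negative. So one move is an improvement, and an optimal clustering keeps twins together.

The optimum is therefore multiplied by exactly $s^2$. A polynomially large $s$ gives $b/a\le(ns)^\gamma$. ∎

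### 5.3 The matching upper bounds

The first rounding step is an instance of pipage rounding [1].

**LEMMA 5.** *Given a fractional clustering $y$ with integer sizes, one can find in polynomial time a clustering with the same sizes and uncut cost at most $Q(y)$.*

*Proof.* The non-integral entries of $y$ form a bipartite graph between items and clusters. All row and column sums are integers, so no vertex has degree one. If there is an edge, there is therefore a simple cycle.

Add $\tau$ and $-\tau$ alternately around this cycle. All sums are preserved. Each cluster on the cycle gains on one item $u$ and loses on one item $v$, contributing $-\delta(u,v)\tau^2$ to the quadratic term of $Q$. So $Q$ is concave in $\tau$.

At one end of the feasible interval, $Q$ has not increased and another entry has become integral. Repeat at most $nk$ times. The entries retain a common denominator throughout. ∎

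*Proof of Theorem 2.* Apply Lemma 1 to an optimal clustering, and then apply Lemma 5 to $y$ or $y'$. ∎

**LEMMA 6.** *Steps 2 and 3 of Section 4.3 co-cluster $u$ and $v$ with probability at most $k\sum_i y_{ui}y_{vi}$. They separate them with probability at most $\frac{2(k+1)}3\mathrm{TV}(y_u,y_v)$.*

*Proof.* Since $1\ge\sum_i(2y_{vi}-\lambda_v)=2-k\lambda_v$, we have $\lambda_v\ge1/k$. Hence

$$z_{vi}\le(2y_{vi}-1/k)_+\le ky_{vi}^2.$$

Both items receive label $i$ with probability at most $\min\{z_{ui},z_{vi}\}\le ky_{ui}y_{vi}$. This proves the first claim.

For the second, assume by symmetry that $\lambda_u\ge\lambda_v$. Then $(z_{ui}-z_{vi})_+\le2(y_{ui}-y_{vi})_+$, so

$$\mathrm{TV}(z_u,z_v)\le2\,\mathrm{TV}(y_u,y_v).$$

Fix an order of the labels. The items are separated only if $\tau$ lies between two corresponding prefix sums of $z_u$ and $z_v$. So the probability is at most the sum of the absolute prefix sums of $z_u-z_v$.

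Write $z_u-z_v$ as a nonnegative combination of vectors $e_i-e_j$, with total coefficient $\mathrm{TV}(z_u,z_v)$. For $e_i-e_j$, the sum of absolute prefix sums is the distance between the positions of $i$ and $j$. Its mean over a random order is $(k+1)/3$. ∎

*Proof of Theorem 4.* Apply Lemma 1, with $\alpha=1$ and accuracy $\epsilon/k$, to a clustering $\mathcal C$ that is optimal for (2.3). The corresponding linear program has value at most the cut cost of $\mathcal C$. By Lemma 6, the expected cost after rounding is at most

$$(k+\epsilon)\,\mathrm{UNCUT}(\mathcal C)+\frac{2(k+1)}3\sum_{e\in E_c(\mathcal C)}w(e).$$

For $k\ge2$ we have $2(k+1)/3\le k$, and the case $k=1$ is trivial.

For the second statement, let $\mathcal C$ be optimal for (2.2), and apply Theorem 2 to every size vector. At the sizes of $\mathcal C$, the number $|E_c|$ is correct. By (2.2), the excess loss is at most $(a+b)\epsilon\,\mathrm{UNCUT}(\mathcal C)$, which is at most $(1+b/a)\epsilon$ times the optimum. ∎

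## 6 Conclusions

Under DS, prescribing three or more cluster sizes costs exactly the smaller coefficient in the triangle inequality. Under BS, dropping the probability constraints costs exactly a factor of $k$, even for the consensus of two clusterings.

By the third case of Theorem 2, the first lower bound cannot become NP-hardness unless NP has quasi-polynomial-time algorithms. The second leaves open how quickly $b/a$ may grow with $n$ before the PTAS is lost. Our algorithms enumerate large samples, and serve to locate the thresholds rather than to be run.

## References

[1] Ageev, A., and Sviridenko, M. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization 8* (2004).

[2] Ailon, N., Charikar, M., and Newman, A. Aggregating inconsistent information: Ranking and clustering. *J. ACM 55* (2008).

[3] Alon, N., Arora, S., Manokaran, R., Moshkovitz, D., and Weinstein, O. Inapproximability of densest κ-subgraph from average case hardness. Manuscript (2011).

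[4] Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS 58* (1999).

[5] Arutyunov, A., and Greshnov, A. $(q_1,q_2)$-quasimetric spaces. Covering mappings and coincidence points. *Izvestiya: Mathematics 82* (2018).

[6] Binder, D. Bayesian cluster analysis. *Biometrika 65* (1978).

[7] Bonizzoni, P., Della Vedova, G., and Dondi, R. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. arXiv:0907.1840 (2009).

[8] Bonnet, É. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558 (2026).

[9] Coleman, T., and Wirth, A. A polynomial time approximation scheme for k-consensus clustering. In *SODA* (2010).

[10] Efron, B., and Stein, C. The jackknife estimate of variance. *Annals of Statistics 9* (1981).

[11] Fagin, R., and Stockmeyer, L. Relaxing the triangle inequality in pattern matching. *Int. J. Computer Vision 30* (1998).

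[12] Fernandez de la Vega, W., Karpinski, M., and Kenyon, C. Approximation schemes for metric bisection and partitioning. In *SODA* (2004).

[13] Fernandez de la Vega, W., Karpinski, M., Kenyon, C., and Rabani, Y. Approximation schemes for clustering problems. In *STOC* (2003).

[14] Giotis, I., and Guruswami, V. Correlation clustering with a fixed number of clusters. *Theory of Computing 2* (2006).

[15] Gleich, D., Veldt, N., and Wirth, A. Correlation clustering generalized. arXiv:1809.09493 (2018).

[16] Guttmann-Beck, N., and Hassin, R. Approximation algorithms for min-sum p-clustering. *Discrete Applied Mathematics 89* (1998).

[17] Indyk, P. A sublinear time approximation scheme for clustering in metric spaces. In *FOCS* (1999).

[18] Karpinski, M., and Schudy, W. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *STOC* (2009).

[19] Karthik C. S., Lee, E., Rabani, Y., Schwiegelshohn, C., and Zhou, S. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148 (2026).

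[20] Kleinberg, J., and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM 49* (2002).

[21] Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *STOC* (2017).

[22] MIT Hardness Group, Brunner, J., Demaine, E., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. ETH is dead, long live SH. arXiv:2611.02650 (2026).

[23] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math (2026).

[24] Raghavendra, P., Steurer, D., and Tulsiani, M. Reductions between expansion problems. In *CCC* (2012). Full version arXiv:1011.2586.

[25] Veldt, N., Gleich, D., and Wirth, A. Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering. arXiv:1712.05825 (2017).

## A Proofs

This appendix proves Lemma 1. Fix $\mathcal C$, and put $Z=2\,\mathrm{UNCUT}(\mathcal C)$ and $\theta=\epsilon/(24k^2\beta^2)$. We construct $P$ from a constant number of guesses, each with polynomially many possible values. The list contains one polytope for every combination of guesses.

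### A.1 Representatives and cores

Guess the sizes $n_i=|C_i|$. Empty clusters are constrained to stay empty, and are ignored below. Guess a point $c_i\in C_i$ of minimum total distance to $C_i$, and put $d_i(v)=\delta(v,c_i)$. By (2.1),

$$\delta(u,v)\le\beta\,(d_i(u)+d_i(v)). \tag{A.1}$$

If $Z=0$, let $P$ impose the sizes and require $y_{vi}=0$ whenever $d_i(v)>0$. Then $Q$ vanishes on $P$ by (A.1), and all the claims hold with $y'=y$.

Otherwise, guess a power of two $U$ with $Z\le U\le2Z$. By averaging,

$$\sum_{v\in C_i}d_i(v)\le U/n_i. \tag{A.2}$$

Now fix $i$, and abbreviate

$$t=n_i,\qquad d=d_i,\qquad\sigma=U/t^2,\qquad m(v)=\sigma+d(v).$$

For each $j$ with $n_j>t/\theta$, in increasing order of $j$, define the *core* $A_j$. It consists of the items with $d_j(v)\le\theta U/(tn_j)$ that belong to no earlier core. This radius is at most $\theta\sigma$, so each core has diameter at most $2\beta\theta\sigma$. Empty cores are ignored.

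Let $R$ be the set of items outside all cores. Every cluster $C_j$ has at most $t/\theta$ items in $R$. This is trivial if $n_j\le t/\theta$, and follows from (A.2) otherwise. So $|R|\le kt/\theta$.

Split $R$ into $N=\{v\in R:d(v)\le\sigma/\theta\}$ and $F=R\setminus N$. With $K=3k\beta^2/\theta^2$, we have

$$\sum_{v\in N}m(v)\le K\sigma t. \tag{A.3}$$

Write $x_v=y_{vi}$, and let $x^*$ be the indicator vector of $C_i$. Guess $\nu_j=|C_i\cap A_j|$ for each core, and impose

$$\sum_v x_v=t,\qquad\sum_{v\in A_j}x_v=\nu_j,\qquad\sum_v d(v)x_v\le\sigma t. \tag{A.4}$$

These constraints hold for $x^*$.

### A.2 Linearizing one cluster

We divide the sum $\sum_{u,v}\delta(u,v)x_ux_v$, taken over ordered pairs, into three parts.

**Pairs meeting a core.** Put $\rho_j(v)=\min_{u\in A_j}\delta(v,u)$. Apply (2.1) through the point attaining this minimum. For every $u\in A_j$ and every $v$, we obtain

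$$\rho_j(v)\le\delta(v,u)\le\alpha\rho_j(v)+2\beta^2\theta\sigma.$$

Charge each pair to the first core that it meets. Let $V_j$ be the set of items outside $A_j$ and all earlier cores, and define

$$\ell(x)=2\sum_j\nu_j\sum_{v\in V_j}\rho_j(v)x_v.$$

The function $\rho_j$ vanishes on $A_j$, and all pairs together have mass $t^2$. So this part of the sum lies between $\ell(x)$ and $\alpha\ell(x)+2\beta^2\theta U$.

**Pairs within $F$.** By (A.4), $\sum_{v\in F}x_v\le\theta t$. With (A.1), this gives

$$\sum_{u,v\in F}\delta(u,v)x_ux_v\le2\beta\cdot\theta t\cdot\sigma t=2\beta\theta U. \tag{A.5}$$

**The remaining pairs.** Let $\kappa$ equal $1$ on $N$ and $2$ on $F$. These pairs contribute $\sum_{v\in N}x_vf_v(x)$, where

$$f_v(x)=\sum_{u\in N\cup F}\kappa(u)\delta(u,v)x_u.$$

We estimate the numbers $f_v(x^*)$ by sampling. One draw returns $u\in C_i\cap(N\cup F)$ with probability $m(u)/(2\sigma t)$, and otherwise returns nothing. These probabilities sum to at most one, by (A.2).

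If $u$ is drawn, put $\xi_v=2\sigma t\,\kappa(u)\delta(u,v)/m(u)$. If nothing is drawn, put $\xi_v=0$. Then $\mathbb E\,\xi_v=f_v(x^*)$. By (A.1), $\delta(u,v)\le\beta m(u)m(v)/\sigma$, and hence

$$0\le\xi_v\le4\beta t\,m(v). \tag{A.6}$$

Let $\hat f_v$ be the average of $\xi_v$ over $s=\lceil(4\beta K/\theta)^2\rceil$ independent draws. Bounding each mean absolute error by the standard deviation, and using (A.3), we get

$$\mathbb E\sum_{v\in N}|f_v(x^*)-\hat f_v|\le\frac{4\beta t\cdot K\sigma t}{\sqrt s}\le\theta U.$$

Some sequence of draws attains this bound. Guess it among the $(n+1)^s$ possibilities, and impose

$$\sum_{v\in N}|f_v(x)-\hat f_v|\le\theta U. \tag{A.7}$$

This constraint holds for $x^*$, and becomes linear with one auxiliary variable for each $v$. As $0\le x_v\le1$, it ensures that the remaining pairs contribute within $\theta U$ of $\sum_{v\in N}\hat f_vx_v$.

Define the linear form $\Lambda_i(x)=\ell(x)+\sum_{v\in N}\hat f_vx_v$, whose two terms are nonnegative. Adding the three parts gives

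$$\Lambda_i(x)-\theta U\le\sum_{u,v}\delta(u,v)x_ux_v\le\alpha\Lambda_i(x)+5\beta^2\theta U. \tag{A.8}$$

Omitting the pairs that meet a core gives

$$\sum_{u,v\in N\cup F}\delta(u,v)x_ux_v\le\Lambda_i(x)+3\beta\theta U. \tag{A.9}$$

### A.3 Proof of part (i)

Carry out the construction for every $i$, and write $y_i$ for column $i$ of $y$. By (A.8), the value of $\sum_i\Lambda_i$ at $\mathcal C$ is at most $Z+k\theta U$. Guess this value rounded up to a multiple $B$ of $\theta U$, so that $B\le Z+(k+1)\theta U$.

Let $P$ consist of the fractional clusterings that satisfy (A.4) and (A.7) for all $i$, together with $\sum_i\Lambda_i(y_i)\le B$. Then $\mathcal C\in P$. For every $y\in P$,

$$2Q(y)\le\alpha B+5k\beta^2\theta U\le\alpha Z+7k\beta^2\theta U\le(\alpha+\epsilon)Z.$$

### A.4 Proof of part (ii)

Write $A_j^{(i)}$ for the cores defined for cluster $i$. Simultaneously for all $i$ and $j$, transfer the mass of $y_i$ on $A_j^{(i)}$ to cluster $j$. Call the result $y'$.

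The transferred amounts are the integers $\nu_j$, so $y'$ has integer sizes. A transfer from $i$ to $j$ requires $n_i<\theta n_j$. So each size changes by at most $k\theta n\le\epsilon n$.

Let $g$ be the vector of mass received by cluster $j$. The definition of the cores gives

$$\sum_v g_v\le k\theta n_j,\qquad\sum_v g_vd_j(v)\le k\theta U/n_j.$$

Thus $y'_j$ has total mass at most $2n_j$, and $\sum_v y'_{vj}d_j(v)\le2U/n_j$. By (A.1), the pairs involving received mass contribute at most

$$2\sum_{u,v}\delta(u,v)\,g_u\,y'_{vj}\le8k\beta\theta U.$$

The mass that stays is covered by (A.9). Summing over the clusters,

$$2Q(y')\le B+3k\beta\theta U+8k^2\beta\theta U\le Z+12k^2\beta\theta U\le(1+\epsilon)Z.$$

Here we used $k\ge2$; the case $k=1$ is trivial.

### A.5 The two special cases

It suffices to avoid cores. For then (A.9) bounds the whole sum, and the calculation in A.3 gives the factor $1+\epsilon$.

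**Two clusters.** Section A.2 uses only two properties of $N$ and $F$, namely (A.3) and (A.5). We find a partition $V=N\cup F$ with both.

Say $n_1\ge n_2$. A core arises only for $i=2$, when $n_1>t/\theta$. Call it $A$, and let $R=V\setminus A$.

Suppose that $\delta(c_1,c_2)>2\beta\sigma/\theta$. Every $v\in A$ satisfies $\delta(c_1,c_2)\le\beta(\theta\sigma+d(v))$, so $d(v)>\sigma/\theta$. Add $A$ to $F$. The proofs of (A.3) and (A.5) are unchanged.

Otherwise, take $N=R$ and $F=A$. The diameter bound on $A$ gives (A.5). For (A.3), recall that $|R|\le2t/\theta$ and $|R\cap C_1|\le t/\theta$. Since $d(v)\le\beta(d_1(v)+\delta(c_1,c_2))$, inequality (A.2) yields

$$\sum_{v\in R}m(v)\le\frac{2\sigma t}\theta+\sigma t+\beta\Big(\frac U{n_1}+\frac t\theta\cdot\frac{2\beta\sigma}\theta\Big)\le\frac{6\beta^2\sigma t}{\theta^2}=K\sigma t.$$

**Quasi-polynomial time.** Take $N=V$ and $F=\emptyset$, with no cores. By (A.6), Hoeffding's inequality and a union bound, some sequence of $O(\beta^2\theta^{-2}\log n)$ draws satisfies

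$$|f_v(x^*)-\hat f_v|\le\theta t\,m(v)/2\qquad\text{for every }v.$$

Guess this sequence, and impose the same inequalities on $x$ in place of (A.7). By (A.4), the error in $\sum_v x_vf_v(x)$ is at most

$$\frac{\theta t}2\sum_v x_vm(v)\le\theta U,$$

as before. There are now $n^{O(\log n)}$ choices of samples. This completes the proof of Lemma 1. ∎
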